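\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{A Short Proof of the $\epsilon$-error Capacity of Symmetric PIR
with Limited-Knowledge Byzantine Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Sun and Skoglund \cite{wss} determined the $\epsilon$-error capacity
of symmetric private information retrieval with $K\ge2$ messages and $N$
servers, when any $T\ge1$ servers may collude and an adversary overwrites
$B$ answers. They assume either low rate secret channels from the servers
to the user, or that the adversary observes only $E<N-B$ servers. The
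capacity is $1-\frac{T+B}{N}$ if $N>T+B$ and the servers share at least
$\frac{T}{N-T-B}$ random symbols per message symbol, and it is zero
otherwise. We give a short, self-contained proof of this theorem. One scheme
serves both models, over any fixed finite field, and no result from network
coding is needed.
\end{abstract}

\section{Introduction}
This note concerns symmetric private information retrieval (SPIR) in the
presence of a Byzantine adversary. A user queries $N$ servers, each holding
the same $K$ messages, in order to obtain one message. No $T$ servers may
learn which one, and the user may learn nothing about the others. On their
way back, $B$ of the answers are overwritten by the adversary. The capacity
is the best ratio of message size to total download.

We begin with the known results. Without an adversary, the capacity is
$$1-\frac{T}{N}$$
(see \cite{sj} for $T=1$ and \cite{ws1} for general $T$), since the two
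privacy requirements together make any $T$ answers independent of the
desired message. With an adversary and zero-error decoding, it is \cite{ws2}
$$1-\frac{T+2B}{N},$$
so that each error costs two answers. Wang, Sun and Skoglund \cite{wss}
showed that each error costs only one answer, giving
$$1-\frac{T+B}{N},$$
if a vanishing probability of error is tolerated and the adversary's view is
limited, either by low rate \emph{secret channels} or by an \emph{untouched
server}. These formulas apply when they are positive, $K\ge2$, and the
servers have enough common randomness.

The theorem of \cite{wss} is our subject, and we know of no proof other than
the original one. Later work on multi-round Byzantine PIR \cite{ylk} and on
error-detecting and authenticated PIR \cite{ekn,kqz} treats different
models. The original proof decodes a short list of candidates and selects
one by hashing, with a separate construction for each model. The hard case
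is the untouched server model. There the hashes must reach the user both
secretly and reliably, and they are sent bit by bit with the network code of
Yao, Silva, Jaggi and Langberg \cite{ysjl}, which is built on rank-metric
codes.

Our contribution is to show that this transmission is unnecessary. The user
never needs a hash that it knows to be genuine. It is enough that each
candidate faces several tests, of which \emph{some} test is genuine. Two
devices arrange this.
\begin{enumerate}
\item Each message carries $N$ authentication tags, one per server, and each
server sends the user its own key. A candidate decoded from $N-B$ servers
must pass the tests of all of them.
\item Each query carries a random password, which the answer must repeat.
An answer overwritten without being observed is then discarded with high
probability.
\end{enumerate}
Fewer than $N-B$ servers are observed, so any $N-B$ remaining answers
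include one from an untouched server. Its key is intact and secret, and it
rejects a wrong candidate. With secret channels, every key is intact and
secret, so the same argument applies.\footnote{The passwords also settle a
point not discussed in \cite{wss}. The code of \cite{ysjl} is analyzed for
errors that are \emph{added} to the packets. If answers are
\emph{overwritten} and $2B\ge N$, a transmission that ignores the queries
cannot be reliable, because the adversary can fill half of the links with an
encoding of another value. See \cite{zkbjs} for this distinction.} The only
algebra involved is interpolation and counting the roots of a polynomial.

The ingredients are not new. The retrieval layer and the list of candidates
are those of \cite{ws2,wss}, written with polynomials. The tag is the
standard one-time authentication code \cite{wc,db}. Pruning a list with a
secret hash or tag appears in \cite{langberg,smith,jaggi}. One key per party
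or link is used in robust secret sharing \cite{rb} and in pairwise hashing
(see \cite{zkbjs}), and repeating a random challenge is a classical device
\cite{ns}. Zhang et al.\ \cite{zkbjs} showed that one untouched link
suffices against overwriting when the sender has passive feedback; here the
queries take the place of the feedback. What we add is the combination
above. Our converse is a condensed form of the one in \cite{wss}.

{\it Notation: We write $[a:b]=\{a,a+1,\dots,b\}$ and
$A_{\mathcal I}=(A_i)_{i\in\mathcal I}$. The tuple of all messages is $W$,
and $W_{\bar k}$ omits $W_k$. Entropies are to base $q$. Asymptotic notation
refers to $L\to\infty$ with $N,K,T,B,E$ fixed.}

\section{Problem Setup}
We use the model of \cite{wss}. Let $K\ge2$, $1\le T\le N$ and
$0\le B\le N$.\footnote{The condition $K\ge 2$ is implicit in \cite{wss}.
For $K=1$ both privacy constraints are void.} Each of $N$ servers stores
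independent messages $W_1,\dots,W_K$, uniform on $\F_q^L$. The prime power
$q$ is arbitrary, and may be fixed or grow with $L$.

To retrieve $W_k$, the user sends a query $Q_n^{[k]}$ to Server $n$. Let
$\calQ$ collect the queries for all $n$ and $k$. The servers share a random
variable $S$ unknown to the user, and the adversary has private randomness
$\gamma$. The variables $W,\calQ,S,\gamma$ are independent. The common
randomness available per message symbol is $\rho$, in the sense that
\begin{equation}
H(S)\le\rho L+o(L). \label{eq:rho}
\end{equation}
Server $n$ computes its answer $A_n^{[k]}$ from $(Q_n^{[k]},W,S)$.
\emph{User-privacy} requires that, for every set $\calT$ of at most $T$
servers,
\begin{equation}
(Q_\calT^{[k]},A_\calT^{[k]},W,S)\text{ has the same law for all }k.
\label{eq:user}
\end{equation}

The adversary picks a set $\calB$ of $B$ servers and replaces their answers
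by a function of $\gamma$ and of what it observes. The user receives
$\widetilde A_{[1:N]}^{[k]}$ and is not told $\calB$. There are two models
of observation.

\noindent{\bf Secret channel model:} The adversary observes all queries and
answers. Server $n$ also sends the user a variable $Z_n^{[k]}$ of entropy
$o(L)$, which the adversary can neither see nor change.

\noindent{\bf Untouched server model:} The adversary observes the queries
and answers of a set $\calE$ of $E$ servers of its choice, where $E+B<N$.
The sets $\calE$ and $\calB$ may overlap. The $Z_n^{[k]}$ are empty.

\emph{Database-privacy} requires that, for every $k$ and every adversary,
\begin{equation}
I(W_{\bar k};\widetilde A_{[1:N]}^{[k]},Z_{[1:N]}^{[k]},\calQ)=0.
\label{eq:db}
\end{equation}
The user estimates $W_k$ from
$(\widetilde A_{[1:N]}^{[k]},Z_{[1:N]}^{[k]},\calQ)$, and $P_e$ is the
probability of error, maximized over $k$ and over adversaries. The rate of a
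scheme is $L/\sum_nH(A_n^{[k]})$, which by \eqref{eq:user} does not depend
on $k$. The $\epsilon$-error capacity $C$ is the supremum of the numbers $R$
for which there are schemes of rate at least $R$ with $P_e\to0$ as
$L\to\infty$. It is $0$ if there are no such schemes.

\section{Main Result}
\begin{theorem}[Wang, Sun and Skoglund \cite{wss}]
Let $K\ge2$ and $T\ge1$. In the secret channel model, and in the untouched
server model with $E+B<N$,
\begin{equation*}
C=\begin{cases}
1-\frac{T+B}{N}, & \text{if }N>T+B\text{ and }\rho\ge\frac{T}{N-T-B},\\
0, & \text{otherwise.}
\end{cases}
\end{equation*}
\end{theorem}

Section~\ref{sec:ach} gives the scheme and Section~\ref{sec:con} the
converse. In both, $D=N-T-B$.

\section{Achievability}\label{sec:ach}
\subsection{Example: $N=4$, $T=1$, $B=2$, $E=1$}
This example is only an illustration, and the proof does not rely on it.
Take two messages, of which $W_1$ is desired. The servers draw four keys
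from their common randomness, and extend each $W_j$ to a vector $M_j$ by
appending its tag under each key. They also share a uniform vector $V$.

The user draws uniform scalars $u,v$ and sends $(u+\lambda_n,v)$ and a
password $c_n$ to Server $n$, where the $\lambda_n$ are distinct constants.
The server returns $c_n$, the $n$-th key, and
\begin{equation*}
(u+\lambda_n)M_1+vM_2+V=X+\lambda_nM_1,
\end{equation*}
where $X=uM_1+vM_2+V$. Any two correct answers give $M_1$. Tags, keys and
passwords are short, so the rate tends to $1/4$.

Suppose that the adversary observes Server 3 and overwrites Answers 3 and 4.
It can invent a message with matching keys and tags, and these two answers
then agree as well as Answers 1 and 2 do. However, it is unlikely to guess
$c_4$, so Answer 4 is discarded. Every remaining pair contains Server 1 or
Server 2, whose key the adversary has neither seen nor changed.

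\subsection{General parameters}
Let $D\ge1$ and $L\ge N$. Put $m=\lceil2\log_qL\rceil$ and $\F=\F_{q^m}$, so
that $|\F|\ge L^2$, and fix distinct $\lambda_1,\dots,\lambda_N\in\F$. Let
$\ell$ be the least integer with $\ell\ge L/m$ for which $s=(\ell+N)/D$ is
an integer. Then $\ell\le2L$ and $ms=L/D+O(\log L)$. After padding with
zeros, each message is a vector in $\F^\ell$. For $w\in\F^\ell$ and
$p\in\F$, let
\begin{equation*}
h_p(w)=w_1p+w_2p^2+\dots+w_\ell p^\ell .
\end{equation*}

\noindent{\bf Randomness:} The variable $S$ consists of \emph{keys}
$(p_n,r_n)\in\F^2$ for $n\in[1:N]$, and a polynomial $V(z)$ of degree less
than $T$ with coefficients in $\F^s$. The user draws \emph{passwords}
$c_n\in\F$ for $n\in[1:N]$, and polynomials $U_{j,d}(z)\in\F[z]$ of degree
less than $T$ for $j\in[1:K]$, $d\in[1:D]$. All these choices are uniform
and independent.

\noindent{\bf Queries:} To retrieve $W_k$, the user sends Server $n$ the
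password $c_n$ and the $KD$ scalars
\begin{equation*}
u_{n,j,d}=U_{j,d}(\lambda_n)+\mathbf 1\{j=k\}\,\lambda_n^{T+d-1}.
\end{equation*}

\noindent{\bf Answers:} Every server forms the tagged messages
\begin{equation*}
M_j=(W_j,t_{j,1},\dots,t_{j,N}),\quad t_{j,n}=h_{p_n}(W_j)+r_n,
\end{equation*}
and cuts $M_j$ into blocks $M_{j,1},\dots,M_{j,D}\in\F^s$. Server $n$
returns $c_n$ and
\begin{align}
Y_n&=V(\lambda_n)+\sum_{j,d}u_{n,j,d}M_{j,d}\notag\\
&=X(\lambda_n)+\sum_{d=1}^{D}M_{k,d}\,\lambda_n^{T+d-1},\label{eq:Y}
\end{align}
where $X(z)=V(z)+\sum_{j,d}U_{j,d}(z)M_{j,d}$ has degree less than $T$. It
also sends its own key $(p_n,r_n)$, through the secret channel if there is
one, and as part of the answer otherwise. This is the only difference
between the two models.

\noindent{\bf Decoding:} By \eqref{eq:Y}, the $Y_n$ are values of a
polynomial of degree less than $N-B$ whose top $D$ coefficients form $M_k$.
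For any set $\calH$ of $N-B$ servers, the user can interpolate the received
vectors $\widetilde Y_\calH$ and read off a \emph{candidate}
$(\widehat W,\hat t_1,\dots,\hat t_N)$ for $M_k$. (A malformed answer is
read as all zeros.) The user \emph{accepts} $\calH$ if, for every
$n\in\calH$, the received password equals $c_n$ and the received key
$(\tilde p_n,\tilde r_n)$ satisfies
\begin{equation}
\hat t_n=h_{\tilde p_n}(\widehat W)+\tilde r_n. \label{eq:test}
\end{equation}
It outputs $\widehat W$ from any accepted set.

\noindent{\bf Cost:} Each answer has at most $s+3$ symbols of $\F$, and $S$
has $Ts+2N$. Hence the rate is at least $L/(Nm(s+3))\to D/N$, and
$H(S)=TL/D+O(\log L)$.

\noindent{\bf Privacy:} The values of $U_{j,d}$ at $T$ distinct points are
uniform and independent. So for every $k$, the queries to any $T$ servers
are uniform and independent of $(W,S)$. The rule for answering does not
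involve $k$, and \eqref{eq:user} follows.

When all variables other than $V$ are fixed, $X$ is a translate of $V$ and
is therefore uniform. Thus
\begin{equation}
\begin{gathered}
W_1,\dots,W_K,\ (p_1,r_1),\dots,(p_N,r_N),\\
X,\ (U_{j,d})_{j,d},\ c_1,\dots,c_N,\ \gamma\quad\text{are independent.}
\end{gathered}\label{eq:ind}
\end{equation}
By \eqref{eq:Y}, the queries, the answers and the secret transmissions are
functions of the variables in \eqref{eq:ind} other than $W_{\bar k}$. The
same then holds for the overwritten answers, which proves \eqref{eq:db}.

\noindent{\bf Correctness:} The set $[1:N]\setminus\calB$ is always
accepted. An error therefore requires that some set be accepted with
$\widehat W\ne W_k$. Call a server \emph{safe} if the transmission of its
key is neither observed nor overwritten.

\begin{lemma}\label{lem:safe}
Let $\calH$ be a set of $N-B$ servers that contains a safe server $n$. The
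probability that $\calH$ is accepted with $\widehat W\ne W_k$ is at most
$\ell/|\F|$.
\end{lemma}
\noindent{\it Proof:}
The tag $t_{k,n}$ is a translate of the uniform variable $r_n$ when the
other variables in \eqref{eq:ind} are fixed. So we may use $t_{k,n}$ in
place of $r_n$ in that list, and $p_n$ is still uniform and independent of
the rest. Condition on everything in the new list except $p_n$. This fixes
$M_k$, hence every $Y_i$ by \eqref{eq:Y}, as well as all queries and all
keys but the $n$-th. Since $n$ is safe, it fixes everything the adversary
sees and writes, and therefore the candidate of $\calH$.

The $n$-th key arrives intact, and $r_n=t_{k,n}-h_{p_n}(W_k)$. So the test
\eqref{eq:test} reads
\begin{equation*}
h_{p_n}(\widehat W-W_k)=\hat t_n-t_{k,n}.
\end{equation*}
If $\widehat W\ne W_k$, the left side is a nonconstant polynomial in $p_n$
of degree at most $\ell$, while the right side is a constant. At most $\ell$
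values of $p_n$ pass the test.
\hfill$\Box$

\subsubsection{Secret channel model}
Every server is safe, so Lemma~\ref{lem:safe} applies to every $\calH$.

\subsubsection{Untouched server model}
The servers outside $\calE\cup\calB$ are safe. For
$n\in\calB\setminus\calE$, the password $c_n$ is independent of $\gamma$ and
the adversary's observations, so the overwritten answer carries the right
password with probability $1/|\F|$. Hence, except with probability at most
$B/|\F|$, no accepted set meets $\calB\setminus\calE$. An accepted set has
$N-B>E$ members, so it then has a member outside $\calE\cup\calB$.

In both models, a union bound over the sets that contain a safe server gives
\begin{equation*}
P_e\le\frac{B+\binom NB\ell}{|\F|}=O(1/L).
\end{equation*}
This proves that $C\ge D/N$ whenever $D\ge1$ and $\rho\ge T/D$. The next two
remarks cover stricter readings of the model.

\begin{remark}
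The term $o(L)$ in \eqref{eq:rho} can be deleted, even when $\rho=T/D$. With
probability $\delta=L^{-1/2}$, independently of everything else, replace $S$
by a special symbol on which all servers send zeros. Both privacy
constraints still hold, and $P_e$ grows by at most $\delta$. Now
$H(S)\le1+(1-\delta)(TL/D+O(\log L))$, which is at most $TL/D$ for large
$L$.
\end{remark}

\begin{remark}
The adversary may choose $\calE$ and $\calB$ adaptively. Once everything but
$p_n$ is fixed as in Lemma~\ref{lem:safe}, it is determined whether $n$ is
safe and, if so, what the adversary writes. Once everything but $c_n$ is
fixed, it is determined whether $n\in\calB\setminus\calE$ and, if so, what
the adversary writes. Summing the same estimates over all $n$ and $\calH$
gives $P_e\le N(1+\binom NB\ell)/|\F|$.
\end{remark}

\section{Converse}\label{sec:con}
Consider schemes with $P_e\to0$, in either model. Write $A_n=A_n^{[1]}$, and
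number the servers so that $H(A_1)\le\dots\le H(A_N)$. Let $\calH=[1:N-B]$,
and let the adversary replace the other $B$ answers by constants. The secret
transmissions have entropy $o(L)$, so Fano's inequality gives
\begin{equation}
I(W_1;A_\calH\mid\calQ)\ge L-o(L). \label{eq:fano}
\end{equation}
On the other hand, for $\calT\subseteq\calH$ with $|\calT|\le T$,
\begin{align}
I(W_1;A_\calT\mid\calQ)&=I(W_1;A_\calT^{[1]}\mid Q_\calT^{[1]})\notag\\
&=I(W_1;A_\calT^{[2]}\mid Q_\calT^{[2]})=0. \label{eq:zero}
\end{align}
The first equality holds because $\calQ$ is independent of $(W,S)$, so that
the law of $(W_1,A_\calT)$ given $\calQ$ depends only on $Q_\calT^{[1]}$.
The second is \eqref{eq:user}, and the third follows from \eqref{eq:db} with
$k=2$.

If $D\le0$, then $\calT=\calH$ is allowed, and \eqref{eq:zero} contradicts
\eqref{eq:fano}. So $C=0$. Now let $D\ge1$. For any $\calD\subseteq\calH$ of
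size $D$, subtracting \eqref{eq:zero} with $\calT=\calH\setminus\calD$ from
\eqref{eq:fano} gives
\begin{align}
L-o(L)&\le I(W_1;A_\calD\mid A_{\calH\setminus\calD},\calQ)\notag\\
&\le H(A_\calD\mid A_{\calH\setminus\calD},\calQ). \label{eq:key}
\end{align}
We apply this to two choices of $\calD$.

For the rate, take $\calD=[1:D]$. Then
\begin{equation*}
L-o(L)\le\sum_{n=1}^{D}H(A_n)\le\frac DN\sum_{n=1}^{N}H(A_n),
\end{equation*}
so $C\le D/N=1-\frac{T+B}{N}$.

For the common randomness, put $g_n=H(A_n\mid A_{[1:n-1]},\calQ)$ for
$n\in\calH$, and let $\calD$ index the $D$ smallest of these $D+T$ numbers.
By \eqref{eq:key}, the chain rule, and the fact that conditioning reduces
entropy,
\begin{equation*}
L-o(L)\le\sum_{n\in\calD}g_n\le\frac{D}{D+T}\,H(A_\calH\mid\calQ).
\end{equation*}
By \eqref{eq:db}, and because $A_\calH$ is a function of $(\calQ,W,S)$,
\begin{equation*}
H(A_\calH\mid\calQ)=H(A_\calH\mid W_{\bar1},\calQ)\le L+H(S).
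\end{equation*}
With \eqref{eq:rho}, these give $1\le\frac{D}{D+T}(1+\rho)$, that is,
$\rho\ge T/D$. Hence $C=0$ when $\rho<T/D$, and Theorem~1 is proved.
\hfill$\Box$

\section{Conclusion}
In both limited-knowledge models of \cite{wss}, the $\epsilon$-error
capacity is attained by an SPIR scheme for $B$ erasures, with one tag, one
key and one password added per server. The extra download is $O(\log L)$
symbols and does not depend on $K$. As in \cite{wss}, the decoder may
examine all $\binom NB$ sets of servers. It would be interesting to have an
equally simple scheme whose decoder runs in time polynomial in $N$.

\end{document}
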